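\documentclass{article}
\usepackage[letterpaper, portrait, top=1in, left=.9in, right=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Potential Conditional Mutual Information from a Single Trajectory:\\ Minimax Exponents under Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potential conditional mutual information depends only on the law of $Y$ given $(X,Z)$. It was proposed for time series in which more data made inference worse, but its estimator was analyzed for independent samples. We find its minimax rate, up to logarithmic factors, when the inputs $(X,Z)\in[0,1]^d$ come from an arbitrary unknown feedback mechanism and are only required to make a fixed number $J$ of passes through a grid of $n$ cells. The conditional and potential densities are $s$-H\"older and bounded below, and either $Y$ is finite or $s$ exceeds half the total dimension. The rate is $n^{-1/2}+n^{-\alpha_J}$, where $\alpha_J=\rho^J\frac{s}{2s+d}+(1-\rho^J)\frac sd$ and $\rho=\max\{0,1-2/s\}$. With one pass, feedback thus moves the smoothness threshold for the parametric rate from $d/2$ to $\max\{d/2,d^2/8\}$. The best estimator that ignores time order has exponent $s/(2s+d)$, and appending correctly generated observations to an i.i.d.\ sample is enough to force this loss. The upper bound uses a quadrature rule whose weights are chosen online, and the lower bound uses a martingale whose zeros sweep the grid.
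\end{abstract}

\section{Introduction}
Let $f(y|x,z)$ be a conditional density and $q(x,z)$ a density chosen in advance. The potential conditional mutual information (qCMI) of Rahimzamani and Kannan \cite{RK} is $I(X;Y|Z)$ computed under the joint law $qf$. Writing $u=(x,z)$, it is
\begin{equation}
\Psi(f):=\int q(u)f(y|u)\,\iota_f(u,y)\,du\,dy,\qquad
\iota_f(u,y):=\log\frac{f(y|x,z)}{\int f(y|x',z)\,q(x'|z)\,dx'}.
\end{equation}
The motivation in \cite{RK} was gene network inference. As a system settles into equilibrium, the observed inputs concentrate, and inference based on ordinary conditional mutual information deteriorates with the length of the record. The target $\Psi(f)$ is unaffected by this. Whether an \emph{estimate} of it can be unaffected is a separate question. The consistency theorem of \cite{RK} concerns i.i.d.\ samples, whereas in a dynamical system past outputs decide where the next input falls. We determine how well $\Psi(f)$ can be estimated under such feedback.

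{\em An Example}: Suppose that a system returns to a region only if the responses first seen there were unusually low. Low averages are then diluted and high averages are left alone, so the pooled average of every region is biased upward. Reweighting to $q$ fixes the total weight of each region, and these biases add up. One can avoid this by keeping only the first observation in each small cell. But one must then integrate against $q$ using irregularly placed nodes. Accurate quadrature weights depend on the positions of later nodes, which depend on the earlier noise, and a bias reappears. We show that part of this second bias cannot be removed by any method.

{\em The Model}: Inputs $U_t=(X_t,Z_t)$ lie in $[0,1]^d$. A \emph{trajectory} for $f$ is a sequence $(U_t,Y_t)_{t\le T}$ with a filtration $(\cG_t)$ and a finite stopping time $T$, such that $U_t$ is $\cG_{t-1}$-measurable, $Y_t$ is $\cG_t$-measurable, and $Y_t$ has density $f(\cdot|U_t)$ given $\cG_{t-1}$. The mechanism that produces the inputs is unknown. It may have hidden states and may depend on $f$. We assume no stationarity, mixing or input density.

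Some coverage is necessary, since $f$ cannot be learned far from all inputs. Partition $[0,1]^d$ into $n$ dyadic \emph{cells} of side $h=n^{-1/d}$, where $n$ is a power of $2^d$. The first \emph{pass} ends as soon as every cell has been visited. The second pass then starts afresh, and so on. Making one pass is a sample-path counterpart of the overlap condition in \cite{RK}, and it can be checked from the data.

{\em The Rates}: For H\"older smoothness $s$, put $\rho:=\max\{0,1-2/s\}$ and
\begin{equation}\label{eq:alpha}
\alpha_0:=\frac{s}{2s+d},\qquad \alpha_J:=\rho^J\,\frac{s}{2s+d}+(1-\rho^J)\,\frac sd\quad(J\ge1).
\end{equation}
Under Assumption~\ref{as} below, the minimax errors are as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
Inputs & Estimators & Error\\ \hline
fixed in advance & all & $n^{-1/2}+n^{-s/d}$\\
feedback, $J$ passes & all & $n^{-1/2}+n^{-\alpha_J}$\\
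feedback, $J$ passes & those that ignore time order & $n^{-\alpha_0}$
\end{tabular}
\end{center}
For instance, let $d=13$ and $s=8$, with scalar $Y$. Fixed inputs allow the exponent $1/2$. Under feedback, one, two and three passes give $0.361$, $0.424$ and $0.472$, and four passes restore $1/2$. Ignoring time order gives $0.276$.

{\em Related work}: Potential measures for two variables, with consistent estimators for i.i.d.\ data, are due to Gao, Kannan, Oh and Viswanath \cite{GKOV}. Rates for smooth integral functionals from i.i.d.\ data are given in \cite{BM,KKPWR}. The term $n^{-s/d}$ in the first row is the classical error of deterministic quadrature \cite{Novak}, and we include that row only as a benchmark.

The bias of averages under adaptive sampling is well known \cite{Nie}. When the sampling probabilities are known, it can be corrected by propensity weighting \cite{Hadad,LeeMa}. For unknown mechanisms, the closest work we know concerns linear models. There, Deshpande et al.\ \cite{DMST} and Khamaru et al.\ \cite{KDLMW} debias least squares with weights chosen online, an idea that we borrow, and \cite{KDLMW,Lattimore,Lin} show that adaptivity can cost a factor depending on the dimension. That an unknown design can obstruct the estimation of an average goes back to Robins and Ritov \cite{RR}. Larsen, Pabbaraju and Shetty \cite{LPS} show that adding correctly labeled points to an i.i.d.\ sample and shuffling it harms several optimal classification algorithms. Our result on time order is in that spirit, with noisy responses and a lower bound for all estimators that see only the shuffled data. We have not found the exponents $\alpha_J$ for $s>2$ and $J\geq 1$ in earlier work.

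{\em Main Contributions}: Under Assumption~\ref{as}, we obtain the following.
\begin{enumerate}
\item We construct an estimator that attains the second row of the table for every feedback mechanism.
\item We prove a lower bound that matches it up to logarithms, for every fixed $J$ and for all estimators.
\item We prove the third row. Its lower bound applies to every estimator that treats the observations symmetrically, including the nearest neighbor estimator of \cite{RK}.
\item We give a guarantee that holds simultaneously at all times, and a central limit theorem when $\alpha_J>1/2$.
\end{enumerate}

\section{Estimator}
The variable $X$ has dimension at least one, and $Z$ may be absent. The output space $\cY$ is either $[0,1]^{d_y}$ or a finite set with at least two elements. In the finite case $d_y=0$ and $dy$ is the uniform probability measure. Put $D=d+d_y$ and $r=\lceil s\rceil-1$. The H\"older norm $\|G\|_s$ is the largest of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. For finite $\cY$ we also maximize over $y$. Given $L>1$, let $\cF$ be the set of conditional densities with $\|f\|_s\le L$ and $f\ge1/L$. Positive constants $c,C$ depend only on $s,d,\cY,L,J$. Throughout, $n$ exceeds such a constant, and $\Lambda:=(\log n)^5$.

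We look for weights $\omega_t$ such that $\hat P:=\sum_t\omega_t\delta_{(U_t,Y_t)}$ is close to $P_f:=f(y|u)\,du\,dy$ in the norm
\[
\|\mu\|_*:=\sup\{|\mu(G)|:\|G\|_s\le1\}.
\]
The weights must integrate smooth functions of $u$ accurately. In addition, all but a small part of $\omega_t$ must be determined by $U_1,\dots,U_t$, so that the noise is a martingale.

\subsection{Online quadrature}\label{sec:online}
A \emph{block of size $m$} is a dyadic cube of side $mh$. A \emph{line} is a row of $m$ cells in a block, parallel to an axis. Let $b$ be a function that is constant on cells and known when a pass begins. The following rule approximates $\int bF$ using the first input that falls in each cell during the pass.

Put $k=\lceil(\log n)^4\rceil$. Each cell $e$, with center $\bar u_e$, starts with weight $w_e=b(\bar u_e)$. When $e$ is first visited, at the point $u_e=\bar u_e+h\Delta$, mark it as visited and freeze $w_e$. Then do the following for each axis $i$. On the line through $e$ in direction $i$, find the shortest dyadic interval $I$ that contains $e$ and at least $k$ unvisited cells. If there is none, do nothing. Otherwise, let $p_{e'}\in\{1,\dots,m\}$ be the positions of the unvisited cells $e'$ of $I$, let $\bar p$ be their mean, and update the weights of these cells by
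\begin{equation}\label{eq:update}
w_{e'}\leftarrow w_{e'}-w_e\Delta_i\lambda_{e'},\qquad \lambda_{e'}:=\frac{p_{e'}-\bar p}{\sum_{e''}(p_{e''}-\bar p)^2}.
\end{equation}
The cells still to be visited thus cancel the first-order error caused by the displacement $\Delta$. At the end of the pass, the \emph{residual} of a block $B$ is the functional
\[
E_B(F):=\int_BbF-\frac1n\sum_{e\subset B}w_eF(u_e).
\]

\begin{lemma}\label{lem:online}
Let $|b|\le\beta$. For every order and placement of the inputs, $|w_e-b(\bar u_e)|\le C\beta/\log n$. Moreover, if $\nabla F$ is bounded by $F_1$ and is $F_2$-Lipschitz on $B$, then
\[
|E_B(F)|\le C\beta\Lambda m^{-2}\,|B|\,\big(mhF_1+(mh)^2F_2\big).
\]
\end{lemma}
On the whole cube this is an error of order $h^2$, up to logarithms. No online rule with bounded weights has a higher order, even for affine $F$; see the remark after Lemma~\ref{lem:sweep}. This is the source of the number $2$ in $\rho$.

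\subsection{Moment matching}
The residual is known once the pass ends, so it can be handed to the next pass. For this we use a standard norming-set argument \cite{Wendland}. For a linear functional $E$, let $\|E\|_B$ be the supremum of $E(P)$ over polynomials $P$ of degree at most $r$ with $\sup_B|P|\le1$.

\begin{lemma}\label{lem:match}
There is a power of two $k_0=k_0(r,d)$ with the following property. Cut a cube $B$ into $k_0^d$ equal subcubes $A$, and let $\nu_A$ be any probability measure on $A$. Then the equations $\sum_A\pi_A\nu_A(P)=E(P)$, $\deg P\le r$, are solvable, and the solution of least Euclidean norm has $|\pi_A|\le2\|E\|_B$.
\end{lemma}

\subsection{qCMI estimator}
Let $M$ be the largest power of two not exceeding $n^{1/d-1/(2s+d)}$, and put $\ell=Mh$. Then
\begin{equation}\label{eq:top}
\ell^s\asymp M^{-d/2}\asymp n^{-\alpha_0}.
\end{equation}
For $s>2$ and $0\le j\le J$, let $M_j$ be the largest power of two not exceeding $M^{\rho^{J-j}}$, and put $\ell_j=M_jh$. Since $M_j^{s-2}\asymp M_{j-1}^s$,
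\begin{equation}\label{eq:scales}
\ell_j^s\prod_{i=1}^jM_i^{-2}\asymp\ell_0^s\asymp n^{-\alpha_J}\qquad(1\le j\le J).
\end{equation}

\begin{algorithm}[H]
\KwData{The first $J$ passes of a trajectory, and $q$}
\KwResult{An estimate $\hat\Psi$ of $\Psi(f)$}
\textbf{Step 1:} Online weights. Set all $\omega_t=0$ and $b^{(0)}=1$.\\
\For{$j=1,\dots,J$}{
Run the rule of Section~\ref{sec:online} on pass $j$, with $b=b^{(j-1)}$ and $m=M_j$. Call the residuals $E_B^{(j)}$.\\
Give the first visit to each cell $e$ in this pass the weight $\omega_t=w_e/n$.\\
If $j<J$, apply Lemma~\ref{lem:match} to each $E_B^{(j)}$ with uniform $\nu_A$, and set $b^{(j)}=\pi_A/|A|$ on $A$.}
\textbf{Step 2:} Final correction. On each block of size $M$, apply Lemma~\ref{lem:match} to $E_B^{(J)}$, with $\nu_A$ the empirical law of the $N_A$ inputs in $A$. Add $\pi_A/N_A$ to the weight of each of these inputs.\\
\textbf{Step 3:} Choose $\hat f\in\cF$ that minimizes $\|\hat P-P_{\hat f}\|_*$ to within $1/n$.\\
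\textbf{Return} $\hat\Psi=\Psi(\hat f)$.
\caption{qCMI from a trajectory, for $s>2$}\label{alg}
\end{algorithm}

\medskip
For $s\le2$ the algorithm simplifies: use only the first pass, take the unit cube as the single block, and omit Step 2. For every $s$ there is also a \emph{symmetric version}. It uses all observations, omits Step 1, and applies Step 2 to the functionals $F\mapsto\int_BF$.

\section{Properties}
\begin{assumption}\label{as}
The constants $s>0$ and $L>1$ are known, and the following hold.
\begin{enumerate}[label=\alph*)]
\item The conditional density $f$ belongs to $\cF$.
\item The potential density $q$ is known, and satisfies $\|q\|_s\le L$ and $q\ge1/L$.
\item Either $\cY$ is finite or $s>D/2$.
\end{enumerate}
\end{assumption}

Let $R_J(n):=\inf_{\hat\Psi}\sup\E|\hat\Psi-\Psi(f)|$. The supremum is over all $f\in\cF$ and all trajectories for $f$ that almost surely make at least $J$ passes.

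\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for every fixed $J\ge1$,
\begin{equation}\label{eq:main}
c\left(n^{-1/2}+n^{-\alpha_J}(\log n)^{-2}\right)\le R_J(n)\le C\left(n^{-1/2}+n^{-\alpha_J}(\log n)^{5J}\right).
\end{equation}
Algorithm~\ref{alg} attains the upper bound. The lower bound holds already for trajectories of length $Jn$. If the supremum is restricted to nonrandom input sequences, the minimax risk lies between $c(n^{-1/2}+n^{-s/d})$ and $C(n^{-1/2}+n^{-s/d}\log n)$.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~\ref{app:upper}, and the lower bounds in Appendices~\ref{app:red} and~\ref{app:lower}.
\end{proof}

By \eqref{eq:alpha}, $\alpha_J>1/2$ exactly when $4s^2(1-\rho^J)>d^2$. Hence $R_1(n)\asymp n^{-1/2}$ if $s>\max\{d/2,d^2/8\}$, and $R_1(n)$ is larger by a power of $n$ if $s$ is below this threshold. If $\cY$ is finite and $2<s\le d/2$, no fixed number of passes recovers the exponent of nonrandom inputs.

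Call an estimator \emph{symmetric} if permuting the observations $(U_t,Y_t)$ does not change it. Define $R_J^{\rm sym}(n)$ in the same way as $R_J(n)$, with the infimum taken over symmetric estimators.

\begin{theorem}\label{thm:sym}
Under Assumption~\ref{as}, for every fixed $J\ge1$,
\[
c\,n^{-\alpha_0}(\log n)^{-2}\le R_J^{\rm sym}(n)\le C\,n^{-\alpha_0}.
\]
The lower bound also holds over the trajectories that consist of $n$ i.i.d.\ observations with uniform inputs, followed by at most $n$ further observations.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:sym}.
\end{proof}

When $s>D/2$, the $n$ i.i.d.\ observations alone admit a symmetric estimator with error $O(n^{-1/2})$, namely Step 3 with equal weights. So the extra observations raise the minimax error of symmetric estimators by a power of $n$, although each of them follows the true conditional law. Time order prevents this.

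\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold.
\begin{enumerate}[label=\alph*)]
\item Suppose that $s>D/2$ and that the inputs contain, as an unknown subsequence, an i.i.d.\ uniform sample of known size $N$. There is an estimator with risk at most $C\sqrt{(\log N)/N}$, whatever the other inputs are.
\item Fix $J\geq1$ and $\delta>0$, and let a trajectory run forever. With probability at least $1-\delta$, simultaneously for all $n\ge C$ at which $J$ passes are ever completed, the error of Algorithm~\ref{alg} is at most $C\delta^{-1}(\log n)^2$ times the right side of \eqref{eq:main}.
\end{enumerate}
\end{corollary}
By part b), one may at each time use the finest grid that has been covered $J$ times. Time spent at equilibrium then does not weaken the guarantee.

Our last result concerns the limit law. Put $v(f):=\int q(u)^2\Var_f\big(\iota_f(u,Y)\mid U=u\big)\,du$.

\begin{theorem}\label{thm:clt}
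Let Assumption~\ref{as} hold with $\alpha_J>1/2$, so that in particular $s>D/2$. Fix $s'<s$ satisfying these two inequalities as well. Run Algorithm~\ref{alg} with $s'$ in place of $s$, keeping the class $\cF$, and put $\tilde\Psi=\sum_t\omega_tq(U_t)\iota_{\hat f}(U_t,Y_t)$. For each fixed $f\in\cF$ and any sequence of trajectories making $J$ passes through $n\to\infty$ cells,
\[
\sqrt n\,\big(\tilde\Psi-\Psi(f)\big)\overset{d}{\to}N(0,v(f)),\qquad v(\hat f)\overset{p}{\to}v(f).
\]
\end{theorem}
This yields asymptotic confidence intervals whenever $v(f)>0$. Corollary~\ref{cor} and Theorem~\ref{thm:clt} are proved in Appendix~\ref{app:clt}.

\section{Future Directions}
\begin{enumerate}
\item {\em Autonomous systems}: Our upper bounds cover fully observed Markov dynamics, but our lower bounds use mechanisms with hidden memory. We do not know whether the same exponents are forced without it.
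\item {\em Logarithms and rough outputs}: The logarithmic factors are not determined. Continuous outputs with $s\le D/2$ are not covered.
\item {\em Practical estimators}: Our results are asymptotic and require $s$ and $L$ to be known. Step 3 is convex but infinite dimensional. It would be useful to combine online weights with nearest neighbor statistics.
\end{enumerate}

\appendix
\section{Proof of the upper bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:online}}
Suppose an update \eqref{eq:update} involves $j\ge k$ cells. Their positions are distinct integers, so $\sum(p_{e'}-\bar p)^2\ge(j^3-j)/12\ge j^3/16$, and $|\lambda_{e'}|\le4j^{-3/2}$. A given pair $(I,j)$ occurs at most once, because each first visit in $I$ lowers its number of unvisited cells. A cell lies in at most $d(1+\log_2m)$ dyadic intervals. Hence the numbers $|\Delta_i\lambda_{e'}|$ applied to a given cell sum to at most
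\[
C\log n\sum_{j\ge k}j^{-3/2}\le C/\log n.
\]
By induction on time all weights stay below $2\beta$ in absolute value, and the first claim follows.

For the second claim, follow the quantity
\[
S=\sum_{e\subset B\text{ visited}}w_eF(u_e)+\sum_{e\subset B\text{ unvisited}}w_eF(\bar u_e).
\]
By the midpoint rule, its initial value is within $C\beta m^dh^2F_2$ of $n\int_BbF$. The sum $\sum\lambda_{e'}F(\bar u_{e'})$ is a least squares slope. It is therefore a convex combination of the quotients $(F(\bar u_{e'})-F(\bar u_{e''}))/(p_{e'}-p_{e''})$, with weights proportional to $(p_{e'}-p_{e''})^2$. By the mean value theorem it differs from $h\,\partial_iF(\bar u_e)$ by at most $|I|h^2F_2$, where $|I|$ counts cells. Thus the visit to $e$ changes $S$ by at most
\[
C\beta\Big(h^2F_2+\sum_{i=1}^d\eta_{e,i}\Big),
\]
where $\eta_{e,i}=|I|h^2F_2$ if an interval $I$ was found in direction $i$, and $\eta_{e,i}=hF_1$ otherwise.

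On a given line, at most $k$ visits find no interval. An interval is selected only if its half containing $e$ is left with fewer than $k$ unvisited cells, which happens at most $2k$ times. So the $\eta_{e,i}$ along a line sum to at most $khF_1+2km(\log_2m)h^2F_2$. Sum over the $dm^{d-1}$ lines, divide by $n$, and use $|B|=m^d/n$. \qed

\subsection{Proof of Lemma~\ref{lem:match}}
Rescale $B$ to the unit cube. Polynomials of degree at most $r$ satisfy $\sup_B|\nabla P|\le C\sup_B|P|$. For large $k_0$, the subcube containing a maximizer of $|P|$ therefore has $|\nu_A(P)|\ge\frac12\sup_B|P|$. So the map $P\mapsto(\nu_A(P))_A$ is injective, and on its range $E$ has norm at most $2\|E\|_B$ with respect to the maximum norm. The Hahn--Banach theorem gives a solution with $\sum_A|\pi_A|\le2\|E\|_B$. The least Euclidean norm of a solution is no larger. \qed

\subsection{Reduction to bias and noise}
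The class $\cF$ is convex. Along a segment in $\cF$, direct differentiation shows that the derivative of $\Psi$ at $f$ in the direction $f_1-f_0$ is $\int q\,\iota_f\,(f_1-f_0)$. The other terms vanish because conditional densities integrate to one. Assumption~\ref{as} gives $\|q\iota_f\|_s\le C$ on $\cF$. Hence
\begin{equation}\label{eq:lip}
|\hat\Psi-\Psi(f)|\le C\|P_{\hat f}-P_f\|_*\le C\big(2\|\hat P-P_f\|_*+1/n\big).
\end{equation}
For a bounded function $G$, put $\bar G(u)=\int G(u,y)f(y|u)\,dy$ and $\xi_t(G)=G(U_t,Y_t)-\bar G(U_t)$. Then $\|\bar G\|_s\le C\|G\|_s$, and
\begin{equation}\label{eq:split}
(\hat P-P_f)(G)=\Big(\sum_t\omega_t\bar G(U_t)-\int\bar G\Big)+\sum_t\omega_t\xi_t(G).
\end{equation}

\subsection{The bias}
Let $\|F\|_s\le1$, and suppose first that $s>2$. Put $\beta_j=(C_0\Lambda)^j\prod_{i=1}^jM_i^{-2}$ for a large constant $C_0$. Note that $\beta_0=1$, and $\beta_j\to0$ for $j\ge1$. If $|b^{(j-1)}|\le\beta_{j-1}$, then Lemma~\ref{lem:online} and the equivalence of norms on polynomials give $\|E_B^{(j)}\|_B\le C\beta_{j-1}\Lambda M_j^{-2}|B|$. By Lemma~\ref{lem:match} and induction, the coefficients computed from $E_B^{(j)}$ satisfy
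\begin{equation}\label{eq:pi}
|\pi_A|\le\beta_j|A|\qquad(1\le j\le J).
\end{equation}
Let $P$ be the Taylor polynomial of $F$ of degree $r\ge2$ at the center of $B$. On $B$, the derivatives of $F-P$ of order $i=0,1,2$ are at most $C\ell_j^{s-i}$. The moment equations hold for $P$, so Lemma~\ref{lem:online} and \eqref{eq:pi}, applied to $F-P$, give
\[
\Big|E_B^{(j)}(F)-\sum_{A\subset B}\pi_A\nu_A(F)\Big|\le C\beta_j\ell_j^s|B|.
\]
The sum of $\pi_A\nu_A(F)$ over all subcubes equals $\int b^{(j)}F$ if $j<J$, and equals the contribution of Step 2 if $j=J$. Summing over $B$ and $j$ and using \eqref{eq:scales}, we get
\begin{equation}\label{eq:bias}
\Big|\sum_t\omega_tF(U_t)-\int F\Big|\le C\sum_{j=1}^J\beta_j\ell_j^s\le C\Lambda^Jn^{-\alpha_J}.
\end{equation}
If $s\le2$, extend $F$ to $\R^d$ and convolve it with a smooth even kernel of width $h$. The result is within $Ch^s$ of $F$, and its first and second derivatives are at most $Ch^{s-2}$. Lemma~\ref{lem:online} with $m=1/h$ then bounds the left side of \eqref{eq:bias} by $C\Lambda h^s=C\Lambda n^{-\alpha_J}$.

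\subsection{The noise}
For $i\ge0$, partition $[0,1]^d\times\cY$ into dyadic cubes of side $2^{-i}$, keeping the letters separate if $\cY$ is finite. Let $\mathbf m_i(u,y)$ list the monomials of degree at most $r$, rescaled to each cube and set to zero outside it. Its Euclidean norm is at most $C$ everywhere. For $\|G\|_s\le1$, let $G_i$ be the piecewise Taylor approximation on this partition, and put $G_{-1}=0$. Then $|G-G_i|\le C2^{-is}$, and $G_i-G_{i-1}$ is a combination of the entries of $\mathbf m_i$ with coefficients at most $C2^{-is}$.

Take any weights $v_t$ carried by inputs in a set $A$, and let $K_i$ be the number of cubes at level $i$ that meet $A\times\cY$. By the Cauchy--Schwarz inequality, for any $i_0$,
\begin{equation}\label{eq:chain}
\sup_{\|G\|_s\le1}\Big|\sum_tv_t\xi_t(G)\Big|\le C\sum_{i=0}^{i_0}2^{-is}K_i^{1/2}\Big|\sum_tv_t\xi_t(\mathbf m_i)\Big|+C2^{-i_0s}\sum_t|v_t|.
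\end{equation}

{\em Step 1 weights}: These are $\cG_{t-1}$-measurable, with $\sum v_t^2\le C/n$ and $\sum|v_t|\le C$. Martingale differences are orthogonal, so $\E|\sum v_t\xi_t(\mathbf m_i)|\le Cn^{-1/2}$. With $2^{-i_0}=h$ and $K_i\le C2^{iD}$, the expectation of \eqref{eq:chain} is at most
\begin{equation}\label{eq:noise1}
Cn^{-1/2}\sum_{i\le i_0}2^{i(D/2-s)}+Ch^s\le C(n^{-1/2}+h^s\log n).
\end{equation}
Here we used that either $s>D/2$ or $D=d$.

{\em Step 2 weights}: Fix a subcube $A$. Let $S_N$ be the sum of $\xi_t(\mathbf m_i)$ over the first $N$ visits to $A$, or over all visits if there are fewer. This is a martingale in $N$ with bounded increments. One pass guarantees $N_A\ge N_0:=(M/k_0)^d$, so Doob's inequality gives
\[
\E\frac{|S_{N_A}|}{N_A}\le\sum_{l\ge0}\frac{1}{2^lN_0}\,\E\max_{N\le2^{l+1}N_0}|S_N|\le CM^{-d/2}.
\]
Apply \eqref{eq:chain} with $v_t=1\{U_t\in A\}/N_A$ and $2^{-i_0}=\ell$. Now $K_i\le C2^{id_y}$ and $s>d_y/2$, so by \eqref{eq:top} the expectation is at most $C\ell^s$. By \eqref{eq:pi}, all subcubes together contribute at most
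\begin{equation}\label{eq:noise2}
C\beta_J\ell^s\le C\Lambda^Jn^{-\alpha_J}.
\end{equation}

\subsection{Conclusion}
Since $h^s\le n^{-\alpha_J}$, equations \eqref{eq:split}, \eqref{eq:bias}, \eqref{eq:noise1} and \eqref{eq:noise2} give
\begin{equation}\label{eq:dual}
\E\|\hat P-P_f\|_*\le C(n^{-1/2}+\Lambda^Jn^{-\alpha_J}).
\end{equation}
With \eqref{eq:lip}, this is the upper bound in \eqref{eq:main}.

In the symmetric version, $|\pi_A|\le C|A|$. The bias is at most $C\ell^s$ by Taylor's theorem, and the noise is at most $C\ell^s$ by the argument for Step 2. This proves the upper bound of Theorem~\ref{thm:sym}.

For nonrandom inputs, use the symmetric version with blocks of size $k_0$. Its bias is at most $Ch^s$. Its weights are nonrandom, with $\sum\omega_t^2\le C/n$ and $\sum|\omega_t|\le C$, so \eqref{eq:noise1} bounds the noise. Finally, for i.i.d.\ uniform inputs and equal weights, \eqref{eq:noise1} applies with $\xi_t(G)$ replaced by $G(U_t,Y_t)-P_f(G)$. This justifies the comment after Theorem~\ref{thm:sym}.

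\section{Lower bounds: reduction to Gaussian regression}\label{app:red}
Fix a smooth function $\chi\not\equiv0$ on $\cY$ with $\int\chi=0$ and $|\chi|\le1$. Let $\Phi$ be the standard normal distribution function. Let $u_1$ be the first coordinate of $x$, and put $\delta_0=1/(4L^2)$. For a function $\theta$ on $[0,1]^d$, define
\[
p_\theta(u)=2u_1/\delta_0+\Phi(\theta(u)),\qquad f_\theta(y|u)=1+c_0p_\theta(u)\chi(y),\qquad\Theta(\theta)=\Psi(f_\theta).
\]
Choose $c_0$ so small that $\frac12\le f_\theta\le\frac32$ for all $\theta$, and that $f_\theta\in\cF$ whenever $\|\theta\|_s\le1$. Put $\bar p_\theta(z)=\int p_\theta(x,z)q(x|z)\,dx$. The derivative of $\Theta$ in a bounded direction $\phi$ is $\int\dot\Theta_\theta\,\phi$, where
\[
\dot\Theta_\theta(u)=c_0\,q(u)\,\Phi'(\theta(u))\int\chi\log\frac{1+c_0p_\theta(u)\chi}{1+c_0\bar p_\theta(z)\chi}\,dy.
\]
Since $q(x|z)\ge L^{-2}$, the conditional mean of $u_1$ given $z$ is at most $1-2\delta_0$. Thus $p_\theta-\bar p_\theta\ge1$ on $\Omega:=\{u_1\ge1-\delta_0\}$. The function $p\mapsto\int\chi\log(1+c_0p\chi)$ has derivative at least $c$ on the relevant range. Therefore
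\begin{equation}\label{eq:grad}
|\dot\Theta_\theta|\le C\ \text{ everywhere},\qquad\dot\Theta_\theta\ge c\,\Phi'(\theta)\ \text{ on }\Omega.
\end{equation}
If $\theta=\sum_i\gamma_i\phi_i$ with independent coefficients of bounded variance, the Efron--Stein inequality and \eqref{eq:grad} give
\begin{equation}\label{eq:ES}
\Var\Theta(\theta)\le C\sum_i\|\phi_i\|_{L^1}^2.
\end{equation}

A \emph{Gaussian trajectory} for $\theta$ has responses $V_t\sim N(\theta(U_t),1)$ given the past. Draw $Y_t$ from the density $1+c_0(2U_{t,1}/\delta_0+1\{V_t>0\})\chi$, using fresh randomness. This produces a trajectory for $f_\theta$. The conversion does not use $\theta$ and acts on each observation separately. It is thus enough to prove the lower bounds for estimating $\Theta(\theta)$ from Gaussian trajectories.

{\em Two bounds without feedback}: Run through the cell centers $J$ times, and compare $\theta=0$ with two alternatives. The first is $cn^{-1/2}$ times a fixed nonnegative bump in $\Omega$, for which the Kullback--Leibler divergence is a small constant. The second has, in each cell contained in $\Omega$, a nonnegative bump of height $ch^s$ and width of order $h$ that vanishes at the center. It gives the same law of the data as $\theta=0$. By \eqref{eq:grad} and Le Cam's method, the risk is at least $c(n^{-1/2}+n^{-s/d})$. This proves the lower bound for nonrandom inputs, and that of \eqref{eq:main} when $s\le2$.

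{\em Two priors}: For the remaining bounds we use the method of two fuzzy hypotheses \cite{Tsybakov}. We construct two joint laws $\mathbb P_\pm$ of a function $\theta$ and a Gaussian trajectory for $\theta$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|\theta\|_s\le1$ with probability $1-o(1)$ under both laws;
\item the data available to the estimator have laws at total variation distance $o(1)$;
\item $\E_+\Theta-\E_-\Theta\ge c\varepsilon$ and $\Var_\pm\Theta=o(\varepsilon^2)$.
\end{enumerate}
These imply that the risk is at least $c\varepsilon$. Indeed, the test that compares an estimator with the midpoint of the two means errs with probability at least $\frac12-o(1)$ under one of the laws. By Chebyshev's inequality, with probability at least $\frac12-o(1)$ under that law, $f_\theta\in\cF$ and the error exceeds a quarter of the gap between the means.

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}
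Let $s>2$. We arrange that the difference between the two posterior means of $\theta$ is a martingale, and that every observation is taken at a zero of this difference. The first lemma moves the zeros through all the cells. The second realizes the martingale by a feedback mechanism.

\subsection{A martingale that sweeps a block}
For a block $B$, let $x_B(u)\in[0,1]$ be the first coordinate rescaled to $B$.

\begin{lemma}\label{lem:sweep}
Let $B$ be a block of size $m$, and let $\Gamma$ be continuous on $B$ with $|\Gamma|\le1$. There is a continuous martingale of affine functions $W_\tau=\zeta_\tau+\zeta'_\tau x_B$, constant after a finite stopping time, with $W_0=0$ and $1+|\zeta_\tau|+|\zeta'_\tau|\le C_1m^2$, that has the following property. For each cell $e\subset B$ there are a finite stopping time $\tau_e$ and a point $u_e\in e$, known at time $\tau_e$, with $\Gamma(u_e)+W_{\tau_e}(u_e)=0$. The constant $C_1$ is absolute.
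\end{lemma}
\begin{proof}
Put $N=3m$ and $\kappa_k=2(N+1)/(k(k+1))$. We first build a discrete martingale $H$ of affine functions of $p=Nx_B$. A \emph{state of length $k$} consists of an integer interval $[i,i+k]$ and one of the functions $\kappa_k(p-i)$ and $\kappa_k(i+k-p)$. Start from $H\equiv1$ and move with equal probabilities to the two states on $[0,N]$. This preserves the mean, since $\kappa_N=2/N$.

Consider a state of length $k\ge2$. After a translation and possibly a reflection, it is $\kappa_kp$ on $[0,k]$. We have
\[
\kappa_k\,p=\frac{k}{k+1}\,\kappa_{k-1}(p-1)+\frac1{k+1}\,\kappa_{k-1}(k-p).
\]
Move to the two states on $[1,k]$ with these probabilities, and stop at length one. Each discarded endpoint has been a zero of $H$, and so has one endpoint of the last interval. Hence all but one of $0,\dots,N$ are zeros at some time. As a function of $x_B$, $H$ has coefficients at most $N(N+1)$ in absolute value.

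Now let $W$ move from $0$ to a uniformly random constant $\sigma=\pm1$ and then follow $\sigma(2H-1)$. Every step has two outcomes. Make it continuous by running a Brownian motion on the segment joining the outcomes until it reaches one of them.

In a cell $e$, take the closed segment of length $h/3$ that is centered at $\bar u_e$ and parallel to the first axis. Both of its endpoints have integer $p$. So $W$ equals $\sigma$ on the segment at one time, and equals $-\sigma$ at one of its endpoints at a later time. The function $\Gamma+W$ is continuous in time and position and $|\Gamma|\le1$, so it has a zero on the segment at some time. Let $\tau_e$ be the first such time and $u_e$ the leftmost zero at that time.
\end{proof}

{\em Remark}: Take $B$ to be the unit cube and $\Gamma=1$, and reveal the nodes $u_e$ in the order of the $\tau_e$. For $F=1+W_\infty$ and any bounded online weights, $\E\int F=1$ and $\E\sum_ew_eF(u_e)=0$. Since $F$ has coefficients $O(h^{-2})$, online quadrature must err by order $h^2$ on some affine function of unit size.

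\subsection{From a martingale to a feedback mechanism}
The next lemma combines the Kalman filter with the decomposition of a Gaussian law along a continuous martingale, a device familiar from stochastic localization \cite{Eldan}. We write $[g]$ for the matrix quadratic variation.

\begin{lemma}\label{lem:mirror}
Let $\phi:[0,1]^d\to\R^p$ be measurable, with the coordinates divided into groups so that each $\phi(u)$ is supported on one group. Let $g$ be a continuous martingale in $\R^p$ with nonrandom $g(0)$, such that $[g]$ is block diagonal for these groups and $[g]\preceq\frac12I$. Let $\tau_1\le\dots\le\tau_N$ be finite stopping times, and let $U_t$ be known at time $\tau_t$. Suppose that the sum of $|\phi(U_t)|^2$ within each group is at most $\frac12$.

Then one can construct $\gamma^\pm\sim N(\pm g(0),I)$ and responses $V_t^\pm$ such that, given $\gamma^\pm$, the sequence $(U_t,V_t^\pm)_{t\le N}$ is a Gaussian trajectory for $\langle\gamma^\pm,\phi\rangle$, and
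\[
V_t^+-V_t^-=2\langle g(\tau_t),\phi(U_t)\rangle.
\]
\end{lemma}
\begin{proof}
Let $\eta_1,\dots,\eta_N$ be independent standard normals, independent of the filtration of $g$. Put $\phi_t=\phi(U_t)$, $\tau_0=0$, $\mu_0=0$ and $\Sigma_0=I$. For $\sigma=\pm1$, define
\begin{align*}
\Sigma_t'&=\Sigma_{t-1}-[g]_{\tau_t}+[g]_{\tau_{t-1}},&\varsigma_t&=(1+\phi_t^\top\Sigma_t'\phi_t)^{1/2},&K_t&=\Sigma_t'\phi_t/\varsigma_t,\\
\Sigma_t&=\Sigma_t'-K_tK_t^\top,&\mu_t&=\mu_{t-1}+K_t\eta_t,&V_t^\sigma&=\langle\phi_t,\mu_{t-1}+\sigma g(\tau_t)\rangle+\varsigma_t\eta_t.
\end{align*}
By induction, $\Sigma_t'$ and $\Sigma_t$ are block diagonal and lie between $0$ and $I$. Indeed, $K_t$ is then supported on the group of $\phi_t$ and $|K_t|\le|\phi_t|$, so the matrices $K_tK_t^\top$ sum to at most $\frac12I$. Finally, draw $\gamma^\sigma$ from $N(\mu_N+\sigma g(\tau_N),\Sigma_N)$. The formula for $V_t^+-V_t^-$ is immediate.

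Let $\cH_t'$ be generated by the filtration of $g$ at time $\tau_t$ and by $\eta_1,\dots,\eta_{t-1}$. Let $\cH_t$ also include $\eta_t$. We claim that
\begin{equation}\label{eq:post}
\gamma^\sigma\mid\cH_t\ \sim\ N(\mu_t+\sigma g(\tau_t),\Sigma_t).
\end{equation}
This holds for $t=N$. Suppose it holds for some $t\ge1$. Given $\cH_t'$, the pair $(\gamma^\sigma,V_t^\sigma)$ is then jointly Gaussian, with
\[
\gamma^\sigma\sim N(\mu_{t-1}+\sigma g(\tau_t),\Sigma_t'),\qquad \operatorname{Cov}(\gamma^\sigma,V_t^\sigma)=\Sigma_t'\phi_t,\qquad\Var V_t^\sigma=\varsigma_t^2.
\]
Consequently,
\begin{equation}\label{eq:valid}
V_t^\sigma-\langle\gamma^\sigma,\phi_t\rangle\ \text{ is standard normal and independent of }(\cH_t',\gamma^\sigma).
\end{equation}
For each $\lambda\in\R^p$, the process $\exp(\mathrm i\sigma\langle\lambda,g\rangle+\frac12\lambda^\top[g]\lambda)$ is a bounded martingale. Optional stopping between $\tau_{t-1}$ and $\tau_t$ gives
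\[
\E\big[e^{\mathrm i\langle\lambda,\gamma^\sigma\rangle}\mid\cH_{t-1}\big]=\exp\Big(\mathrm i\langle\lambda,\mu_{t-1}+\sigma g(\tau_{t-1})\rangle-\tfrac12\lambda^\top\Sigma_{t-1}\lambda\Big),
\]
which is \eqref{eq:post} for $t-1$. At $t=0$ we obtain the stated law of $\gamma^\sigma$. By \eqref{eq:valid}, given $\gamma^\sigma$ we have a Gaussian trajectory with $\cG_{t-1}=\cH_t'$.
\end{proof}

\subsection{The construction}
Let $\varepsilon=c_1n^{-\alpha_J}(\log n)^{-2}$, with $c_1$ small. We may assume $\varepsilon\ge n^{-1/2}$, since otherwise the bound $cn^{-1/2}$ suffices. Let $\Omega'$ be the union of the blocks of size $M$ contained in $\Omega$, so that $|\Omega'|\ge\delta_0/2$. A \emph{level-$j$ block} is a block of size $M_j$ inside $\Omega'$.

Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to one on a set of measure at least $1-1/(2J)$. Let $\psi_j$ be the sum of its rescaled copies on the level-$j$ blocks. Put $\Pi_j=\psi_j\psi_{j+1}\cdots\psi_J$ and $\Pi_{J+1}=1$. Then $\int\Pi_1\ge|\Omega'|/2$. For each $1\le j\le J$ and each level-$j$ block $B$, the vector $\phi$ has the two coordinates
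\[
a_j\Pi_j1_B\quad\text{and}\quad a_j\Pi_j1_B\,x_B,\qquad a_j:=\ell_j^s/\log n.
\]
We group the coordinates by the level-$J$ block that contains $B$. Put $\varepsilon_0=\varepsilon$ and $\varepsilon_j=C_1M_j^2\varepsilon_{j-1}$. By \eqref{eq:scales}, for $c_1$ small enough,
\begin{equation}\label{eq:budget}
\varepsilon_j\le a_j/\log n\qquad(1\le j\le J).
\end{equation}

Let $g(0)$ equal $\varepsilon/a_1\le1$ on the first coordinate of each level-1 block, and zero elsewhere. Thus $\langle g(0),\phi\rangle=\varepsilon\Pi_1$. We maintain the property that, when pass $j$ begins,
\[
\langle g,\phi\rangle=\Pi_j\Gamma_{j-1},\qquad\Gamma_{j-1}\text{ is continuous},\qquad|\Gamma_{j-1}|\le\varepsilon_{j-1}.
\]
In pass $j$, treat the level-$j$ blocks one at a time. For a block $B$, run a fresh copy of the martingale $W$ of Lemma~\ref{lem:sweep} with $\Gamma=\Gamma_{j-1}/\varepsilon_{j-1}$. Move the two coordinates of $B$ so as to add $\varepsilon_{j-1}\Pi_j1_BW$ to $\langle g,\phi\rangle$. Take the points $u_e$ as inputs, in the order of the times $\tau_e$, breaking ties by a fixed rule. At the end of the pass, the property holds with $\Gamma_j=\psi_j(\Gamma_{j-1}+\varepsilon_{j-1}W_\infty)$ on each block and $\Gamma_j=0$ off $\Omega'$. This function is continuous because $\psi_j$ vanishes near the block boundaries. Complete the pass with the centers of the cells outside $\Omega'$, where $\phi=0$.

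We have produced $Jn$ inputs that make $J$ passes, and
\begin{equation}\label{eq:zero}
\langle g(\tau_t),\phi(U_t)\rangle=0\quad\text{for all }t.
\end{equation}

\subsection{Verification}
Each group receives $JM^d$ inputs, and $|\phi|^2\le2Ja_J^2$. By \eqref{eq:top}, the sum of $|\phi(U_t)|^2$ in a group is $O((\log n)^{-2})$.

Let $Q^B$ be the trace of the quadratic variation of the two coordinates of a block $B$. By \eqref{eq:budget}, these coordinates stay within distance $1/\log n$ of their initial value. After any stopping time, the conditional expected increase of $Q^B$ is therefore at most $(\log n)^{-2}$. Repeated use of Markov's inequality gives
\[
\mathbb P\big(Q^B_\infty\ge2l(\log n)^{-2}\big)\le2^{-l}\qquad(l=1,2,\dots).
\]
There are at most $Jn$ blocks, so with probability $1-o(1)$ no $Q^B$ reaches $\frac12$.

Stop $g$ if some $Q^B$ reaches $\frac12$, but keep the inputs generated by the unstopped process. Only one block moves at a time, so the stopped martingale satisfies the hypotheses of Lemma~\ref{lem:mirror}. Let $\mathbb P_\pm$ be the resulting laws, with $\theta=\langle\gamma^\pm,\phi\rangle$. By \eqref{eq:zero}, the two sets of observations coincide with probability $1-o(1)$. This is (ii).

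For $i\le r+1$, the derivatives of order $i$ of the level-$j$ part of $\theta$ are at most $Ca_j\ell_j^{-i}\|\gamma^\pm\|_\infty$. Hence $\|\theta\|_s\le C\|\gamma^\pm\|_\infty/\log n$. There are at most $2Jn$ coordinates, so $\|\gamma^\pm\|_\infty\le C\sqrt{\log n}$ with probability $1-o(1)$. This is (i).

Under $\mathbb P_\pm$, the function $\theta$ has the law of $\theta^0\pm\varepsilon\Pi_1$, where $\theta^0$ has independent standard normal coefficients. By \eqref{eq:grad}, the difference $\Theta(\theta^0+\varepsilon\Pi_1)-\Theta(\theta^0-\varepsilon\Pi_1)$ is nonnegative, and it is at least $c\varepsilon$ on the event $\|\theta^0\|_\infty\le1$, which has probability $1-o(1)$. By \eqref{eq:ES},
\[
\Var_\pm\Theta\le C\sum_{j=1}^Ja_j^2\ell_j^d\le\frac{C}{n(\log n)^2}=o(\varepsilon^2).
\]
This is (iii), and Theorem~\ref{thm:main} is proved. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:sym}}\label{app:sym}
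Here $s>0$ is arbitrary. Take $\Omega'$ and $\psi$ as above. For each block $B\subset\Omega'$ of size $M$, let $\phi_B$ be the rescaled copy of $\psi$ on $B$, multiplied by $a=\ell^s/\log n$. Put $\theta=\sum_B\gamma_B\phi_B$.

The trajectory starts with either $J$ runs through the cell centers or $n$ i.i.d.\ uniform inputs. In the second case we condition on the block that each input falls in. With probability $1-o(1)$, no block receives more than $2M^d$ inputs. The blocks will be independent, so we describe one and drop its index.

Define a reference law as follows. The coefficient $\gamma$ is standard normal, and $\cD_1$ is the list of initial observations in the block. Given $\gamma$, the list $\cD_2$ is an independent copy of $\cD_1$. A fair bit $\kappa$ is independent of all these. After the initial observations, $\cD_2$ is appended if and only if $\kappa=1$. Nothing is appended outside $\Omega'$. Let
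\[
S_i=\sum_{(U,V)\in\cD_i}\phi(U)\big(V-\gamma\phi(U)\big)
\]
be the score of $\cD_i$, and let $\clip$ denote truncation to $[-\log n,\log n]$. Put
\[
H=\tfrac12\gamma+(-1)^\kappa\big(\tfrac32\gamma-2S_1\big),\qquad\tilde H=\tfrac12\clip(\gamma)+(-1)^\kappa\clip\big(\tfrac32\gamma-2S_1\big).
\]
Let $\mathbb P_\pm$ have density $1\pm\tilde H/(3\log n)\in[\frac12,\frac32]$ with respect to the reference law.

Averaging this density over $\kappa$ leaves $1\pm\clip(\gamma)/(6\log n)$, which has mean one and depends on $\gamma$ alone. So $\cD_1$ has the correct law given $\gamma$. The density does not involve $\cD_2$, so $\cD_2$ has the correct law given $(\gamma,\cD_1,\kappa)$. Thus $\mathbb P_\pm$ describe Gaussian trajectories, in which the decision to return to the block depends on $\gamma$ and $\cD_1$. At most as many observations are appended as were taken initially.

From this block, a symmetric estimator sees no more than $\kappa$, together with $\cD_1$ if $\kappa=0$ and the unordered pair $\{\cD_1,\cD_2\}$ if $\kappa=1$. Under the reference law, $H$ has conditional mean zero given this information:
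\begin{itemize}
\item If $\kappa=0$, then $H=-2(S_1-\gamma)$. The quantity $S_1-\gamma$ is the logarithmic derivative of the posterior density of $\gamma$ given $\cD_1$, so its posterior mean is zero.
\item If $\kappa=1$, then $H=2S_1-\gamma$. By exchangeability we may replace this with $S_1+S_2-\gamma$, which is the logarithmic derivative of the posterior density given both lists.
\end{itemize}
The total variation distance for one block is therefore at most $\E|H-\tilde H|$. Given the inputs, $S_1$ is centered normal with variance at most $CM^da^2\le1$. Hence $\E|H-\tilde H|\le Ce^{-c(\log n)^2}$. Summing over the blocks proves (ii). Property (i) holds as in Appendix~\ref{app:lower}.

For (iii), switch the law of one coefficient at a time from $\mathbb P_-$ to $\mathbb P_+$. Let $G(\gamma)$ be the mean of $\Theta$ over the other coefficients. By \eqref{eq:grad}, $G$ is increasing, and $G'\ge c\|\phi_B\|_{L^1}$ on $[-1,1]$. With $\gamma$ standard normal, the switch raises the mean of $\Theta$ by
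\[
\frac{\E\big[\clip(\gamma)\,(G(\gamma)-G(0))\big]}{3\log n}\ge\frac{c\|\phi_B\|_{L^1}}{\log n}.
\]
The total increase is at least $c\varepsilon$, where now $\varepsilon=n^{-\alpha_0}(\log n)^{-2}$. By \eqref{eq:ES} the variances are at most $C/n$, which is $o(\varepsilon^2)$ because $\alpha_0<1/2$. \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:clt}}\label{app:clt}

\subsection{Proof of Corollary~\ref{cor}}
Stop any trajectory at time $t$ and append $J$ runs through the cell centers. If $J$ passes were already complete, the output of Algorithm~\ref{alg} is unchanged. Letting $t\to\infty$, we find that $\E[|\hat\Psi-\Psi(f)|\,1\{J\text{ passes are completed}\}]$ is at most the right side of \eqref{eq:main}. Part b) follows from Markov's inequality and a union bound over $n=2^{id}$, since $\sum i^{-2}<\infty$.

For part a), choose $J$ with $\alpha_J>1/2$, which is possible because $s/d>1/2$. Take the largest $n$ with $2n\log N\le\lfloor N/J\rfloor$. Each of $J$ consecutive groups of $\lfloor N/J\rfloor$ uniform inputs misses some cell with probability at most $n/N^2$. So $J$ passes are completed with probability at least $1-J/N$. Output zero if they are not. Since $\Psi$ is bounded on $\cF$, the risk is $O(n^{-1/2})$. \qed

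\subsection{Proof of Theorem~\ref{thm:clt}}
Now $\|\cdot\|_*$ is the norm dual to $\|\cdot\|_{s'}$. By \eqref{eq:dual}, both $\|\hat P-P_f\|_*$ and $\|P_{\hat f}-P_f\|_*$ are $O_P(n^{-1/2})$. The class $\cF$ and the class of functions $q\iota_{f'}$, $f'\in\cF$, are bounded in $\|\cdot\|_s$, and hence relatively compact in $\|\cdot\|_{s'}$. It follows that $\|\hat f-f\|_{s'}$ and $\|q\iota_{\hat f}-q\iota_f\|_{s'}$ tend to zero in probability. In particular, $v(\hat f)\to v(f)$ in probability. Write
\[
\tilde\Psi-\Psi(f)=(\hat P-P_f)(q\iota_f)+(\hat P-P_f)(q\iota_{\hat f}-q\iota_f)+P_f(q\iota_{\hat f}-q\iota_f).
\]
The second term is $o_P(n^{-1/2})$. The third is a difference of two conditional Kullback--Leibler divergences between densities bounded below. Its absolute value is therefore at most
\[
C\int(\hat f-f)^2\le C\|\hat f-f\|_{s'}\,\|P_{\hat f}-P_f\|_*=o_P(n^{-1/2}).
\]
Decompose the first term by \eqref{eq:split}. The bias and the noise of Step 2 are $o_P(n^{-1/2})$, by \eqref{eq:bias} and \eqref{eq:noise2}. Pass $j\ge2$ contributes noise of variance at most $C\beta_{j-1}^2/n=o(1/n)$. What remains, after multiplication by $\sqrt n$, is the martingale $n^{-1/2}\sum w_e\xi_t(q\iota_f)$, summed over the first visits of the first pass. Its increments are $O(n^{-1/2})$. By Lemma~\ref{lem:online}, $w_e=1+O(1/\log n)$, so its conditional variance is $1+o(1)$ times a Riemann sum for $v(f)$. The martingale central limit theorem \cite{HH} completes the proof. \qed

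\begin{thebibliography}{99}
\bibitem{RK} A.~Rahimzamani and S.~Kannan, ``Potential conditional mutual information: Estimators and properties,'' arXiv:1710.05012, 2017.

\bibitem{GKOV} W.~Gao, S.~Kannan, S.~Oh, and P.~Viswanath, ``Conditional dependence via Shannon capacity: Axioms, estimators and applications,'' arXiv:1602.03476, 2016.

\bibitem{BM} L.~Birg\'e and P.~Massart, ``Estimation of integral functionals of a density,'' {\em The Annals of Statistics}, vol.~23, pp.~11--29, 1995.

\bibitem{KKPWR} K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman, and J.~M. Robins, ``Nonparametric von Mises estimators for entropies, divergences and mutual informations,'' in {\em Advances in Neural Information Processing Systems}, 2015.

\bibitem{Novak} E.~Novak, {\em Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.

\bibitem{Nie} X.~Nie, X.~Tian, J.~Taylor, and J.~Zou, ``Why adaptively collected data have negative bias and how to correct for it,'' in {\em Artificial Intelligence and Statistics}, 2018.

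\bibitem{Hadad} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey, ``Confidence intervals for policy evaluation in adaptive experiments,'' {\em Proceedings of the National Academy of Sciences}, vol.~118, 2021.

\bibitem{LeeMa} J.~Lee and C.~Ma, ``Off-policy estimation with adaptively collected data: the power of online learning,'' arXiv:2411.12786, 2024.

\bibitem{DMST} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy, ``Accurate inference for adaptive linear models,'' in {\em International Conference on Machine Learning}, 2018.

\bibitem{KDLMW} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright, ``Near-optimal inference in adaptive linear regression,'' arXiv:2107.02266, 2021.

\bibitem{Lattimore} T.~Lattimore, ``A lower bound for linear and kernel regression with adaptive covariates,'' in {\em Conference on Learning Theory}, 2023.

\bibitem{Lin} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang, ``Statistical limits of adaptive linear models: Low-dimensional estimation and inference,'' arXiv:2310.00532, 2023.

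\bibitem{RR} J.~M. Robins and Y.~Ritov, ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' {\em Statistics in Medicine}, vol.~16, pp.~285--319, 1997.

\bibitem{LPS} K.~G. Larsen, C.~Pabbaraju, and A.~Shetty, ``Learning with monotone adversarial corruptions,'' arXiv:2601.02193, 2026.

\bibitem{Wendland} H.~Wendland, {\em Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem{Tsybakov} A.~B. Tsybakov, {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' {\em Geometric and Functional Analysis}, vol.~23, pp.~532--569, 2013.

\bibitem{HH} P.~Hall and C.~C. Heyde, {\em Martingale Limit Theory and Its Application}. Academic Press, 1980.
\end{thebibliography}

\end{document}
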